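# Certainty equivalence control with forcing when some control laws are unstable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agrawal and Teneketzis proved that certainty equivalence control with forcing has learning loss $O((\log n)^{1+\delta})$ for light-tailed bandits, and for finite Markov chains that are ergodic under every control law. We extend their result to general state spaces and integrable rewards, and we allow all but one of the control laws to be unstable. Suppose that $s$ of the $p$ laws bring the system back with return-time tails of order $q$, and that rewards grow with degree $d$, where $q>d+2$. We construct one scheme, independent of $s$, $q$ and $d$, whose loss is $O(f(n)\log n)$ for any prescribed $f(n)\to\infty$ when $qs/p>d+1$. Otherwise its loss is at most $n^{d+1-qs/p}\exp(O(\sqrt{\log n}))$. We show that no scheme improves the second rate, apart from the constant in front of $\sqrt{\log n}$. Thus $qs/p>d+1$ is the exact condition for nearly logarithmic loss.

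**Keywords:** Stochastic adaptive control; forcing; learning loss; unstable control laws; multi-armed bandits; Markov chains.

## 1. Introduction

A controller facing an unknown stochastic system can estimate which control law is best and act as though the estimate were correct. This is certainty equivalence control. It may settle on a wrong law, because that law need not produce the data that would expose the mistake. The remedy of Robbins [17] is to force the other laws on a sparse schedule fixed in advance. Following Lai and Robbins [11], such schemes are compared by their *learning loss*, the expected shortfall of the first $n$ rewards from $n$ times the optimal average reward.

Agrawal and Teneketzis [2] showed that forcing gives a loss of $O((\log n)^{1+\delta})$. They treated bandits with finite moment generating functions, and finite controlled Markov chains that are irreducible and aperiodic under every stationary law. For bandits, the rate $f(n)\log n$, with $f$ tending to infinity arbitrarily slowly, was obtained by Vakili, Liu and Zhao [19] for light tails, and by Ashutosh et al. [4] under a moment of order greater than one. It is also shown in [4] that $f$ cannot be removed. For finite chains, schemes that plan their experiments on-line attain the optimal multiple of $\log n$ [3,8]; Boone [5] has extended this to communicating chains.

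On infinite state spaces, the closest results assume that every candidate law is well behaved. Graves and Lai [10] obtain logarithmic loss in a compact parametric model with finitely many laws, each uniformly recurrent. Lai and Yakowitz [12] obtain nearly logarithmic rates without a parametric model, under exponential deviation bounds for every law. Work on countable-state queueing models assumes ergodicity throughout the model class [1], or a known stabilizing law [14]. Li et al. [13] do admit destabilizing candidates. In a different model, with adversarial disturbances and an exponentially stabilizing candidate, they obtain regret of order $n^{2/3}$ up to logarithmic factors.

Unstable laws change the nature of forcing. An experiment may leave the system far from its normal operating region. The controller then has to bring it back without knowing which law can do so, and every wrong attempt carries it further away.

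We determine the price of this difficulty. Suppose that $s$ of the $p$ laws return the system from distance $V$ within time $t$, except with probability $O((V/t)^q)$. Suppose also that rewards at distance $V$ are of order at most $V^d$. Put $\kappa=qs/p$. Under the assumptions of Section 3, the best loss that can be guaranteed is

$$
\begin{cases}
f(n)\log n\ \text{ for any } f\to\infty, & \kappa>d+1,\\[2pt]
n^{d+1-\kappa}\exp\big(\Theta(\sqrt{\log n})\big), & \kappa\le d+1.
\end{cases}
$$

A single forcing scheme attains both rates, and the first line contains both theorems of [2]. The lower bound in the second line holds for all adaptive schemes, even when the parameter set is finite and known. As far as we know, the threshold, the second rate, and nearly logarithmic loss in this generality are new. On finite chains our rate does not improve on the on-line schemes of [3,5,8].

Several ingredients come from earlier work. The alternation of forcing and certainty equivalence is that of [2]. Truncated means are used for bandits in [4,6], and Ramdas [16] uses clipped means under a first moment alone. Switching among candidate controllers until one succeeds is a classical idea in adaptive stabilization [9,15], and recoverability assumptions appear in [18]. What we add is a switching schedule with the optimal tail behaviour, its analysis, and the matching lower bound.

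Section 2 develops the estimation step for bandits. Section 3 contains the main theorem and its converse.

## 2. The multi-armed bandit problem

Each of $p\ge2$ arms yields i.i.d. rewards, with a distribution that depends on an unknown parameter $\theta$. We assume only that arm $j$ has a finite mean $\mu_j$. Let $\mu^*=\max_j\mu_j$, and call $j$ *optimal* if $\mu_j=\mu^*$ and *inferior* otherwise. If $T_n(j)$ counts the plays of arm $j$ among the first $n$, the regret is

$$R_n(\theta)=\sum_{j=1}^p(\mu^*-\mu_j)\,\mathrm ET_n(j).\tag{2.1}$$

We usually omit $\theta$ from the notation. Constants in upper bounds may depend on it.

### 2.1. The allocation scheme

Fix a function $f\ge1$ with $f(n)\to\infty$. Choose nondecreasing positive integers $m_i\to\infty$ such that

$$9^{m_i}\le\min\Big\{i,\ \inf_{n\ge2^{i-1}}f(n)\Big\}\quad\text{for all large }i.\tag{2.2}$$

The scheme runs in stages $i=1,2,\dots$. Stage $i$ begins with $8^{m_i}$ forced *trials* of each arm. In this section a trial is one play, and its value is the reward received.

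Let $W_{jkl}$ be the value of the $l$-th trial of arm $j$ in stage $k$, clipped to the interval $[-2^{m_k},2^{m_k}]$. After the trials of stage $i$, compute

$$Z_{ji}=\frac1i\sum_{k=1}^i8^{-m_k}\sum_{l=1}^{8^{m_k}}W_{jkl},\tag{2.3}$$

and let $\hat j_i$ be the least $j$ maximizing $Z_{ji}$. The stage ends with a *certainty equivalence phase*, in which $\hat j_i$ is used for $2^i$ steps.

At most $\ell=\lfloor\log_2n\rfloor+1$ stages begin during the first $n$ steps. By (2.2),

$$\ell\,9^{m_\ell}=O\big(\min\{f(n),\log n\}\log n\big).\tag{2.4}$$

The next lemma does not require independent trials, so it will also apply in Section 3. Write $\bar W_{jkl}$ for the conditional expectation of $W_{jkl}$ given the history at the start of that trial.

**Lemma 2.1.** *Suppose there are constants $\alpha>\beta$ and $k_1$ such that, for $k\ge k_1$, we have $\bar W_{jkl}\ge\alpha$ for optimal $j$ and $\bar W_{jkl}\le\beta$ for inferior $j$. Then, for every $a>0$,*

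$$\sum_{i\ge1}2^{ai}\,\mathrm P(\hat j_i\text{ is inferior})<\infty.\tag{2.5}$$

**Proof.** Define $\bar Z_{ji}$ by (2.3) with $\bar W$ in place of $W$, and put $\varepsilon=(\alpha-\beta)/4$. The terms with $k<k_1$ are bounded. Hence, for all $i$ beyond a deterministic index, $\bar Z_{ji}\ge\alpha-\varepsilon$ for optimal $j$ and $\bar Z_{ji}\le\beta+\varepsilon$ for inferior $j$. An inferior choice then requires $|Z_{ji}-\bar Z_{ji}|\ge\varepsilon$ for some $j$.

The quantity $i(Z_{ji}-\bar Z_{ji})$ is a sum of martingale differences. Stage $k$ contributes $8^{m_k}$ of them, each bounded by $2\cdot4^{-m_k}$. Azuma's inequality gives

$$\mathrm P(\hat j_i\text{ is inferior})\le2p\exp\Big(-\frac{\varepsilon^2i^2}{8\sum_{k\le i}2^{-m_k}}\Big).$$

The sum in the denominator is $o(i)$, so this bound decays faster than every exponential in $i$. $\square$

**Theorem 2.2.** *If all arms have finite means, then $\mathrm ET_n(j)=O(f(n)\log n)$ for every inferior $j$. Consequently $R_n(\theta)=O(f(n)\log n)$.*

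**Proof.** Here $\bar W_{jkl}$ is deterministic, and it tends to $\mu_j$ as $k\to\infty$ by dominated convergence. Thus Lemma 2.1 applies. For inferior $j$,

$$\mathrm ET_n(j)\le\ell\,8^{m_\ell}+\sum_{i\ge1}2^i\,\mathrm P(\hat j_i=j).$$

Now use (2.4), (2.5) and (2.1). $\square$

## 3. Adaptive control of Markov chains

Let the state space $\mathcal X$ and the control set $\mathcal U$ be standard Borel spaces. Given the past and $(X_t,U_t)=(x,u)$, the reward $Y_t$ and the next state $X_{t+1}$ are drawn from an unknown kernel $P(\cdot\mid x,u;\theta)$. Put $J_n=\sum_{t<n}Y_t$.

We are given stationary laws $g_1,\dots,g_p:\mathcal X\to\mathcal U$, where $p\ge2$, and a nonempty measurable *home set* $\mathcal X_0$. The home set takes the place of the fixed recurrence state in [2]. Write $\mathrm P_x^j$ and $\mathrm E_x^j$ for the chain started at $x$ under $g_j$, and let $\tau=\inf\{t\ge1:X_t\in\mathcal X_0\}$. Define

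$$\mu_j=\limsup_{n\to\infty}\ \sup_{x\in\mathcal X_0}\frac{\mathrm E_x^jJ_n}{n},\qquad\mu^*=\max_j\mu_j.\tag{3.1}$$

Optimal and inferior laws are defined as before; an inferior law may have $\mu_j=-\infty$. Let $T_n(j)$ be the number of steps before $n$ at which a scheme uses law $j$. The loss of the scheme is

$$L_n(\theta)=n\mu^*-\mathrm EJ_n.\tag{3.2}$$

Let $d\ge0$, $q>d+2$ and $s\in\{1,\dots,p\}$. A system belongs to the class $\mathcal M(p,s,q,d)$ if the following conditions hold for some constant $K$ and some measurable $V:\mathcal X\to[1,\infty)$ that is bounded on $\mathcal X_0$ and satisfies $\mathrm EV(X_0)^q<\infty$.

**(A1)** For all $x$ and $u$, $\ \mathrm E\big[\big((V(X_1)-V(x))^+\big)^q\mid X_0=x,U_0=u\big]\le K$.

**(A2)** The conditional distributions of $(|Y_0|-KV(x)^d)^+$, given $X_0=x$ and $U_0=u$, are uniformly integrable over $(x,u)$.

**(A3)** At least $s$ of the laws are *stable*, meaning that for all $x\in\mathcal X$ and $t\ge1$,

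$$\mathrm P_x^j(\tau>t)\le K\,(V(x)/t)^q.\tag{3.3}$$

**(A4)** Every optimal law satisfies (3.3) for starting states $x\in\mathcal X_0$.

**(A5)** The number $\mu^*$ is finite, and $\sup_n\sup_{x\in\mathcal X_0}(n\mu^*-\mathrm E_x^jJ_n)<\infty$ for every optimal $j$.

Condition (A5) says that a controller who knows an optimal law and starts at home has loss bounded above. When $\mathcal X_0$ is a single state, it follows from the other conditions (Lemma 3.1). No recurrence is required of the laws that are neither stable nor optimal. The controller does not know $V$, $K$, $s$, $q$ or $d$, nor which laws are stable.

Three cases illustrate the assumptions.

1. A bandit with finite means is a one-state system. It belongs to every class $\mathcal M(p,s,q,d)$.
2. For the finite chains of [2], take all stationary laws, $\mathcal X_0=\{x_0\}$, $V\equiv1$ and $d=0$. The conditions hold with $s=p$ and every $q>2$. They hold with $s=1$ and every $q>2$ as soon as some law leads from every state to $x_0$, and $x_0$ is recurrent under the optimal laws.
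3. Suppose that under some law $V$ has bounded increments, and has drift at most $-\varepsilon<0$ outside $\mathcal X_0$. This is the Foster condition commonly used for queues. Azuma's inequality makes $\mathrm P_x^j(\tau>t)$ exponentially small in $t$ once $t$ exceeds a fixed multiple of $V(x)$. The law is therefore stable for every $q$. Linear holding costs correspond to $d=1$.

### 3.1. The control scheme

A *recovery* is the following procedure. Start a local clock at $t=0$, and put

$$t_k=2^{k^2},\qquad k\ge0.$$

Use law 1 at local time $0$, and law $1+(k\bmod p)$ at local times $t_k\le t<t_{k+1}$. Stop at $T=\inf\{t\ge0:X_t\in\mathcal X_0\}$. A recovery that starts at home takes no time.

The control scheme is that of Section 2.1, with laws in place of arms and with two changes.

- A trial in stage $i$ uses its law for $m_i$ steps. Its value is the average reward over those steps.
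- Every trial and every certainty equivalence phase is preceded by a recovery.

Thus the forcing schedule is fixed in advance on a clock that stops during recoveries. The estimates use only forced rewards. Apart from applying the laws, the scheme needs to observe only whether the state is at home.

We first establish some moment bounds. Fix $a$ with $d+1<a<q-1$, and recall that $\kappa=qs/p$. In this subsection $c$ denotes a finite constant that may change from line to line. It does not depend on starting states or time indices.

Start the system at $x$ and control it in any way. Let $M_t$ be the martingale obtained from $\sum_{l<t}(V(X_{l+1})-V(X_l))^+$ by subtracting from each term its conditional mean. For a martingale with differences $D_l$, and $r\ge2$, Burkholder's inequality [7, Theorem 21.1] gives

$$\mathrm E\sup_t|M_t|^r\le c_r\Big\{\mathrm E\Big(\sum_l\mathrm E[D_l^2\mid\mathcal F_{l-1}]\Big)^{r/2}+\mathrm E\sum_l|D_l|^r\Big\}.$$

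Apply this to $M$ stopped at an a.s. finite stopping time $\sigma$. By (A1),

$$\max_{l\le t}V(X_l)\le V(x)+ct+|M_t|,\qquad\mathrm E|M_\sigma|^r\le c\,\mathrm E\sigma^{r/2}\quad(2\le r\le q).\tag{3.4}$$

Taking $\sigma=t$ and using Jensen's inequality, we get

$$\mathrm EV(X_t)^r\le c\,(V(x)+t)^r\qquad(0\le r\le q).\tag{3.5}$$

Also, (A2) implies

$$\mathrm E\big[|Y_t|\mid\text{past},X_t,U_t\big]\le c\,V(X_t)^d.\tag{3.6}$$

**Lemma 3.1.** *Assume (A1), (A2) and (A4). For every optimal $j$,*

$$\sup_n\sup_{x\in\mathcal X_0}\mathrm E_x^jV(X_n)^a<\infty.\tag{3.7}$$

*If $\mathcal X_0$ is a single state, then (A5) holds.*

**Proof.** Fix $r\in(a+1,q)$ and put $H=\tau+\max_{t\le\tau}V(X_t)$. By (A4), $\mathrm E_x^j\tau^r$ is bounded over $x\in\mathcal X_0$. By (3.4), so is $\mathrm E_x^jH^r$. Hence, for $x\in\mathcal X_0$ and $t\ge0$,

$$\mathrm E_x^j\big[(t+V(X_t))^a\,1\{\tau>t\}\big]\le\mathrm E_x^j\big[H^a\,1\{H>t+1\}\big]\le c\,(t+1)^{a-r}.\tag{3.8}$$

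The right side is summable in $t$. Decomposing according to the last visit to $\mathcal X_0$ at or before time $n$ proves (3.7).

Now let $\mathcal X_0=\{x_0\}$. The cycles between visits to $x_0$ are i.i.d., and their rewards are integrable by (3.6) and (3.8). Put $\rho=\mathrm E_{x_0}^jJ_\tau/\mathrm E_{x_0}^j\tau$. By Wald's identity, the sum of $Y_t-\rho$ over all cycles begun before time $n$ has mean zero.

A cycle begun at time $n-l$ contributes to this sum, but not to $J_n-n\rho$, at its local times $t\ge l$. Therefore

$$|\mathrm E_{x_0}^jJ_n-n\rho|\le\sum_{l\ge1}\sum_{t\ge l}\mathrm E_{x_0}^j\big[|Y_t-\rho|\,1\{\tau>t\}\big]\le c\sum_{t\ge1}t\,\mathrm E_{x_0}^j\big[V(X_t)^d\,1\{\tau>t\}\big].$$

The last sum is finite by (3.8), because $a>d+1$. Thus $\mu^*=\mu_j=\rho$, and (A5) follows. $\square$

The next lemma is the central estimate. On a logarithmic time scale, a recovery gives the stable laws a share $s/p$ of the time. This turns the tail exponent $q$ into $\kappa$.

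**Lemma 3.2.** *Assume (A1) and (A3). A recovery started at any state $x$ ends almost surely, and*

$$\mathrm E\sum_{t<\min(T,n)}V(X_t)^d\le c\,\Phi_nV(x)^a,\tag{3.9}$$

*where, for a suitable constant $c_0$,*

$$\Phi_n=\begin{cases}1,&\kappa>d+1,\\ n^{d+1-\kappa}\exp(c_0\sqrt{\log n}),&\kappa\le d+1.\end{cases}$$

**Proof.** Define

$$w_k=\mathrm E\Big[1\{T>t_k\}\big(1+V(X_{t_k})/t_k\big)^q\Big].$$

Whichever law is used on $[t_k,t_{k+1})$, conditioning at time $t_k$ and applying (3.5) gives

$$w_{k+1}\le c\,w_k.\tag{3.10}$$

Suppose that this law, say $j$, is stable, and put $b=t_{k+1}-t_k$. Then $t_{k+1}\le2b$ and $b\le t_{k+1}\le4t_k^2$. For any state $y$, (3.4) and (3.3) give

$$
\begin{aligned}
\mathrm E_y^j\big[1\{\tau>b\}(t_{k+1}+V(X_b))^q\big]
&\le c\big\{V(y)^q+b^q\,\mathrm P_y^j(\tau>b)+\mathrm E_y^j|M_b|^q\big\}\\
&\le c\big\{V(y)^q+b^{q/2}\big\}\\
&\le c\,(t_k+V(y))^q.
\end{aligned}
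$$

For a stable law, therefore, (3.10) improves to

$$w_{k+1}\le c\,(t_k/t_{k+1})^q\,w_k=c\,2^{-q(2k+1)}w_k.\tag{3.11}$$

Let $k_0$ be the least $k$ with $t_k\ge V(x)$. By (3.5), $w_{k_0}\le c$. Fix $s$ stable laws. The indices $l$ at which they are used form $s$ residue classes modulo $p$. The sum of $2l+1$ over those indices $l<k$ is thus $(s/p)k^2+O(k)$. Iterating (3.10) and (3.11), we obtain

$$w_k\le c^{k+1}(t_{k_0}/t_k)^\kappa,\qquad k\ge k_0.\tag{3.12}$$

In particular $\mathrm P(T>t_k)\le w_k\to0$, so the recovery ends almost surely.

We claim that

$$\mathrm E\big[1\{T>t\}V(X_t)^d\big]\le c\,e^{c\sqrt{\log t}}\;t^{d-\kappa}V(x)^\kappa\qquad\text{for }t\ge V(x).\tag{3.13}$$

Choose $k$ with $t_k\le t<t_{k+1}$. Then $k\le\sqrt{\log_2t}$ and $t<2^{2k+1}t_k$.

- If $k\ge k_0$, condition at time $t_k$ and apply (3.5). Since $d\le q$, the left side of (3.13) is at most $c\,t^dw_k$. The claim follows from (3.12) and $t_{k_0}\le4^{k_0}V(x)$.
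- If $k<k_0$, then $t<2^{2k+1}V(x)$. The claim follows from the bound $\mathrm EV(X_t)^d\le c\,t^d$ given by (3.5).

It remains to sum over $t$. By (3.5), the times $t<V(x)$ contribute at most $cV(x)^{d+1}$.

If $\kappa>d+1$, choose $0<\varepsilon<\min(\kappa,a)-d-1$ and bound $e^{c\sqrt{\log t}}$ by a multiple of $t^\varepsilon$. The sum of (3.13) over $t\ge V(x)$ is then at most $cV(x)^{d+1+\varepsilon}$.

If $\kappa\le d+1$, the sum over $V(x)\le t<n$ is at most

$$c\,V(x)^\kappa\,e^{c\sqrt{\log n}}\,n^{d+1-\kappa}(1+\log n).$$

Both bounds imply (3.9). $\square$

We can now prove the main result.

**Theorem 3.3.** *Apply the above scheme to any system in $\mathcal M(p,s,q,d)$, and let $\kappa=qs/p$.*

*(i) If $\kappa>d+1$, then*

$$L_n(\theta)\le O\big(f(n)\log n\big).\tag{3.14}$$

*(ii) If $\kappa\le d+1$, then*

$$L_n(\theta)\le n^{d+1-\kappa}\exp\big(O(\sqrt{\log n})\big).\tag{3.15}$$

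*In each case the same bound holds for $\mathrm ET_n(j)$, for every inferior law $j$.*

**Proof.** By Lemma 3.2, every stage is completed almost surely.

We first verify the hypothesis of Lemma 2.1. Consider a trial in stage $k$, and write $m=m_k$ and $B=2^m$. The trial starts at some $x\in\mathcal X_0$. By convexity, clipping changes its value by at most $m^{-1}\sum_{t<m}(|Y_t|-B)^+$. With $\xi_t=(|Y_t|-KV(X_t)^d)^+$, we have

$$(|Y_t|-B)^+\le(KV(X_t)^d-B/2)^++(\xi_t-B/2)^+.$$

By (A2), the expectation of the second term tends to zero uniformly as $k\to\infty$. For the first term, put $\lambda=q/(d+1)>1$ and use $(y-b)^+\le y^\lambda b^{1-\lambda}$. Since $d\lambda\le q$, (3.5) bounds its expectation by $c\,m^q2^{-(\lambda-1)m}$, which also tends to zero.

Consequently $\bar W_{jkl}=\mathrm E_x^jJ_m/m+o(1)$, uniformly over $x\in\mathcal X_0$. Choose $\beta<\alpha<\mu^*$ with $\beta>\mu_j$ for all inferior $j$. By (3.1) and (A5), Lemma 2.1 applies, and (2.5) holds.

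Call a certainty equivalence phase *good* if it uses an optimal law. Let $Q_n$ be the expected sum of $V(X_t)^d$ over the times $t<n$ that lie outside good phases. Since $V\ge1$, we have $\mathrm ET_n(j)\le Q_n$ for inferior $j$.

Suppose that a good phase of stage $i$ begins at time $\sigma$. It begins at home, and the number of its steps before time $n$, namely $\min\{2^i,(n-\sigma)^+\}$, is known at time $\sigma$. By the strong Markov property and (A5), the phase contributes at most $c$ to the loss. Applying (3.6) at all other times gives

$$L_n(\theta)\le c\,\ell+c\,Q_n.\tag{3.16}$$

To bound $Q_n$, group each trial or phase of the first $\ell$ stages with the recovery that follows it.

- The initial recovery contributes at most $c\,\Phi_n$, by Lemma 3.2 and $\mathrm EV(X_0)^a<\infty$.
- Consider a run of $b$ steps from home under any law. By (3.5), it contributes at most $c\,b^{d+1}$, and the expectation of $V^a$ at its end is at most $c\,b^a$. By Lemma 3.2, the run and its recovery together contribute at most $c\,\Phi_nb^a$. This holds conditionally on the history at the start of the run. We apply it to trials and to phases that are not good.
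- A good phase contributes nothing itself. By (3.7) and Lemma 3.2, its recovery contributes at most $c\,\Phi_n$.

Adding these contributions and using (2.5), we find

$$Q_n\le c\,\Phi_n\sum_{i\le\ell}\Big\{1+p\,8^{m_i}m_i^a+2^{ai}\,\mathrm P(\hat j_i\text{ is inferior})\Big\}\le c\,\Phi_n\,\ell\,9^{m_\ell}.$$

The theorem follows from (2.4) and (3.16). In case (ii), the factor $O(\log^2n)$ is absorbed into $\exp(O(\sqrt{\log n}))$. $\square$

Taking $f(n)=\max\{1,(\log n)^\delta\}$ in cases 1 and 2 above recovers the bounds of Theorems 2.1 and 3.1 of [2]. Part (i) applies whenever all laws are stable, since then $\kappa=q>d+1$. So polynomial return-time tails suffice in that case. It also applies when just one law is stable, provided the assumptions hold for some $q>p(d+1)$.

### 3.2. A lower bound on the loss

The factor $f$ in (3.14) cannot be dropped. Suppose that a scheme has regret $o(n^\varepsilon)$, for every $\varepsilon>0$, on all bandits with boundedly supported rewards. By [4, Theorem 1], it then has $R_n/\log n\to\infty$ on each such bandit with an inferior arm. These bandits belong to every class $\mathcal M(p,s,q,d)$.

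We now show that (3.15) is also sharp. Assume $\kappa\le d+1$, which forces $s<p$.

Let $\mathcal U=\{1,\dots,p\}$ and $g_j\equiv j$. Let $\Theta$ consist of the $s$-element subsets of $\mathcal U$. The states are a home state $x_0$, at which the system starts, and all finite words over $\mathcal U$. The word $(u_1,\dots,u_{t-1})$ has *depth* $t$. The reward is $0$ at $x_0$ and $-t^d$ at depth $t$.

From $x_0$, under any control, the system moves to the empty word with probability $\varepsilon$, and otherwise stays at $x_0$. Suppose that control $u_t$ is applied at the word $(u_1,\dots,u_{t-1})$. Call step $t$ *effective for $j$* if

$$u_l=j\quad\text{for all integers }l\text{ with }t/2\le l\le t.$$

If the step is effective for some $j\in\theta$, the system returns to $x_0$ with probability $1-(t/(t+1))^q$. If not, it cannot return at this step. Whenever it does not return, it moves to $(u_1,\dots,u_t)$.

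Take $V(x_0)=1$, and $V=1+t$ at depth $t$. Conditions (A1) and (A2) are immediate. If law $j\in\theta$ is started at depth $b$, all steps from $2b$ onward are effective for $j$, so $\mathrm P(\tau>t)\le(2b/t)^q$. From home, $\mathrm P(\tau>t)=\varepsilon t^{-q}$. Thus the laws in $\theta$ are stable, and their common average reward is

$$\mu^*=-\frac{\varepsilon\sum_{t\ge1}t^{d-q}}{1+\varepsilon\sum_{t\ge1}t^{-q}}.\tag{3.17}$$

Fix $\varepsilon\in(0,1)$ so small that $\mu^*\ge-1/2$. Every other law eventually leaves home and never returns, so its average reward is at most $-1$. Hence the optimal laws are exactly those in $\theta$, and (A4) holds. By Lemma 3.1, each of these systems belongs to $\mathcal M(p,s,q,d)$.

For a control sequence $u_1,u_2,\dots$, define

$$A_j(t)=\sum_{\substack{l<t\\ l\text{ effective for }j}}\log\frac{l+1}{l}.$$

Then $\sum_jA_j(t)\le\log t$. An excursion controlled by this sequence reaches depth $t$ with probability $\exp(-q\sum_{j\in\theta}A_j(t))$.

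The controller would like every $A_j(t)$ to be close to $(\log t)/p$. Frequent switching wastes time on ineffective steps, while infrequent switching neglects some laws. The next lemma quantifies this conflict.

**Lemma 3.4.** *There is a constant $c_p>0$ such that, for every control sequence and every $n\ge2$,*

$$D:=\max_{j}\ \max_{1\le t\le n}\Big\{\frac{\log t}{p}-A_j(t)\Big\}\ge c_p\sqrt{\log n}.$$

**Proof.** The definition of $D$ and the bound $\sum_jA_j(t)\le\log t$ give

$$\frac{\log t}p-D\le A_j(t)\le\frac{\log t}p+(p-1)D,\qquad t\le n.\tag{3.18}$$

Give step $l$ the weight $\log((l+1)/l)$. Divide the steps $1,\dots,n-1$ into maximal runs with constant control. A run consisting of the steps $b,\dots,b'-1$ has weight $\lambda=\log(b'/b)$. For any control $j$ not used in this run, $A_j(b')=A_j(b)$. By (3.18), it follows that $\lambda\le p^2D$.

For every run except the first, $b\ge2$, and those of its steps that lie in $\{b,\dots,2b-2\}$ are effective for no control. Their weight is at least

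$$\min\Big\{\lambda,\ \log\frac{2b-1}b\Big\}\ge\min\{\lambda,1/3\}\ge\frac{\lambda}{1+3p^2D}.$$

The total weight of ineffective steps is $\log n-\sum_jA_j(n)\le pD$. Summing over all runs gives

$$\log n\le p^2D+pD\,(1+3p^2D),$$

which proves the lemma. $\square$

**Theorem 3.5.** *Let $q>d+2$ and $\kappa=qs/p\le d+1$. There is a constant $c_*>0$ with the following property. For every adaptive scheme, even one that is randomized, observes the states, and is designed for the above finite family, some $\theta\in\Theta$ satisfies*

$$L_n(\theta)\ge n^{d+1-\kappa}\exp\big(c_*\sqrt{\log n}\big)\quad\text{for infinitely many }n.$$

**Proof.** We first bound the loss in terms of an excursion that starts at time zero. Put $\Delta_t=\mu^*+t^d$, so that $\Delta_t\ge t^d/2$. Equation (3.17) says that

$$\mu^*+\varepsilon\sum_{t\ge1}\Delta_t\,t^{-q}=0.\tag{3.19}$$

Let $\varepsilon G_l^\theta(t)$ be the conditional probability of being at depth $t$ at time $l+t$, given $X_l=x_0$. Under any scheme, $G_l^\theta(t)$ is nonincreasing in $t$ and is at least $t^{-q}$. Decomposing according to the last visit home,

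$$L_n(\theta)=\sum_{l<n}\mathrm P_\theta(X_l=x_0)\Big\{\mu^*+\varepsilon\sum_{1\le t<n-l}\Delta_t\,G_l^\theta(t)\Big\}.$$

By (3.19), the $l$-th term is at least $-\varepsilon\sum_{t\ge n-l}\Delta_tt^{-q}$. The terms with $l\ge1$ therefore sum to at least $-\varepsilon\sum_t\Delta_tt^{1-q}$, which is finite because $q>d+2$. Keeping the term $l=0$, we obtain

$$L_{n+1}(\theta)\ge\frac{\varepsilon}{2(d+1)}\,n^{d+1}G_0^\theta(n)-O(1).\tag{3.20}$$

Now fix the internal randomization of the scheme. Suppose that the system leaves home at time zero. Until it returns, the observed history is determined by the controls. The scheme therefore follows a sequence $u_1,u_2,\dots$ that does not depend on $\theta$. Averaging over the randomization,

$$F(t):=\sum_{\theta\in\Theta}G_0^\theta(t)=\mathrm E\sum_{\theta\in\Theta}\exp\Big(-q\sum_{j\in\theta}A_j(t)\Big).$$

For each such sequence, apply Lemma 3.4 with $n=2^N$. Let $t\le2^N$ attain the maximum, so that $A_{\min}:=\min_jA_j(t)=(\log t)/p-D$. Let $\theta$ consist of the indices of the $s$ smallest values $A_j(t)$. Then

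$$\sum_{j\in\theta}A_j(t)\le A_{\min}+\frac{s-1}{p-1}(\log t-A_{\min})=\frac sp\log t-\frac{p-s}{p-1}D.$$

Replace $t$ by the largest power of two not exceeding it. This does not increase any $A_j$, and it changes $t^\kappa$ by a factor of at most $2^\kappa$. Since $s<p$, summing over the powers of two and over $\theta$, and then averaging, gives

$$\sum_{k=0}^N2^{\kappa k}F(2^k)\ge2^{-\kappa}e^{c_1\sqrt N}\qquad(N\ge1),$$

where $c_1>0$ does not depend on the scheme.

It follows that $F(2^k)\ge2^{-\kappa k}e^{c_1\sqrt k/2}$ for infinitely many $k$. Otherwise the left side would be $O(Ne^{c_1\sqrt N/2})$. Since $\Theta$ is finite, one fixed $\theta$ satisfies $G_0^\theta(2^k)\ge F(2^k)/|\Theta|$ for infinitely many of these $k$. Substituting $n=2^k$ in (3.20) completes the proof. $\square$

## 4. Conclusions

Certainty equivalence control with forcing does not need a finite state space, light-tailed rewards, or stability of every law. With recoveries that switch laws at the times $2^{k^2}$, one scheme attains the best possible rate in every class $\mathcal M(p,s,q,d)$, up to an arbitrarily slow factor in (3.14) and the constant in the exponent in (3.15).

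Theorems 3.3 and 3.5 give two exact thresholds. A loss of at most $o(n)$ can be guaranteed throughout the class if and only if $qs/p>d$. The rate $(\log n)^{1+\delta}$ of [2] can be guaranteed if and only if $qs/p>d+1$. At $qs/p=d+1$ the best guarantee is $\exp(\Theta(\sqrt{\log n}))$, which is smaller than every power of $n$ and larger than every power of $\log n$. When all laws are stable, their number affects only the constant in the loss. When some are unstable, it can determine the rate.
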